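# Optimal Approximation of Positively Correlated Ellipsoids Using Tractable Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded (budgeted) uncertainty set reduces a robust 0-1 problem with $n$ variables to $n+1$ nominal problems. Rotating the set to fit a correlated ellipsoid destroys this property. We determine how well a set that keeps such a reduction can approximate an ellipsoid whose covariance matrix has no negative entries. Quality is measured by the ratio of worst-case cost deviations over all nonnegative solutions.

The answer is $n^{1/4}$, including the leading constant. A polytope with one convex budget constraint achieves $(1+\varepsilon)n^{1/4}$. An ordinary bounded uncertainty set achieves $1.241\,n^{1/4}$ if its center is shifted. Without a shift, the best ratio is asymptotically $(27/4)^{1/6}n^{1/3}$.

Consequently, every 0-1 minimization problem with such an ellipsoid and nonnegative nominal costs can be approximated within $(1+\varepsilon)n^{1/4}$ by solving $O(\varepsilon^{-1}\log(n/\varepsilon))$ nominal problems. No general method does better. The ratio $(1-\varepsilon)n^{1/4}$ requires $\exp(\Omega(\varepsilon^3\sqrt n))$ calls to a nominal oracle, and it is NP-hard for a specially constructed problem whose nominal version is polynomially solvable. We also find the threshold when the deviations are bounded relative to the nominal costs.

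**Keywords** Robust optimization; Ellipsoid uncertainty set; Bounded uncertainty sets; Hardness of approximation; List decoding.

## 1 Introduction

Two models of uncertain costs dominate robust combinatorial optimization. Ellipsoids [1] can express correlations between the costs. The bounded uncertainty sets of Bertsimas and Sim [4] have an algorithmic advantage instead: the robust version of any 0-1 problem is solved by $n+1$ calls to an algorithm for the nominal problem. One would like to combine the two by replacing an ellipsoid with a similar set of the second kind.

Chassein [8], extending work of Bertsimas, Pachamanova, and Sim [3], shows that the best bounded uncertainty set approximates an axis-parallel ellipsoid with a ratio of about $n^{1/4}$. For a correlated ellipsoid he rotates the set. This preserves linearity of the robust counterpart, but not the reduction to nominal problems. He closes by asking whether other tractable families of polytopes approximate ellipsoids equally well or better.

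If tractability only means a compact linear program, the ratio $1+\varepsilon$ is possible [2]. For combinatorial problems we need the stronger property that a nominal algorithm suffices. In this sense the two extreme cases are understood. Axis-parallel ellipsoids admit an approximation scheme [18]. With arbitrary correlations, no polynomial ratio is possible unless P = NP (see Section 6 and the survey [7]).

Between them lies the case of nonnegative correlations. It arises whenever costs are driven by common factors with nonnegative loadings, such as weather, congestion, or input prices. Here the enclosing box gives the ratio $\sqrt n$. For covariance matrices $AA^T$, where $A\ge0$ has $k$ columns, Elbassioni [10] obtains $O(\alpha\sqrt k)$ from an LP-based nominal $\alpha$-approximation, and he asks whether his bounds can be improved significantly. A ratio of $\sqrt n$ for a related two-stage model is given in [12]. Better ratios are known for particular problems, for instance a quasi-polynomial algorithm with polylogarithmic ratio for shortest paths [15]. We are not aware of a general bound in terms of $n$ alone that is better than order $\sqrt n$.

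### 1.1 Contribution

We settle the case of nonnegative correlations. The first result is geometric. On the nonnegative orthant, every such ellipsoid can be approximated without any rotation. The table lists the worst-case ratios.

| Family of sets | Ratio | Nominal problems |
|---|---|---|
| Bounded sets with the center of the ellipsoid | $((27/4)^{1/6}+o(1))\,n^{1/3}$, tight | $n+1$ |
| Bounded sets with a shifted center | at most $1.241\,n^{1/4}$ | $n+1$ |
| Polytopes with one convex budget | at most $(1+\varepsilon)\,n^{1/4}$ | $O(n\varepsilon^{-1}\log(n/\varepsilon))$ |
| Any family | at least $(1-o(1))\,n^{1/4}$ | $2^{o(\sqrt n)}$ |

For these ellipsoids and this notion of tractability, the table answers Chassein's question. Bounded uncertainty sets are within a factor $1.241$ of the best tractable family, provided that their center may move.

The second result is an exact approximation threshold for robust 0-1 minimization. Suppose that the nominal costs are nonnegative and that no cost deviates by more than $\rho$ times its nominal value, where $\rho=\infty$ is allowed. Define

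$$\tau(n,\rho)=\frac{1+\rho}{1+\rho\, n^{-1/4}},\qquad \tau(n,\infty)=n^{1/4}.$$

The ratio $(1+\varepsilon)\tau(n,\rho)$ is achieved with logarithmically many nominal problems (Theorem 4.3). The ratio $(1-\varepsilon)\tau(n,\rho)$ requires $\exp(\Omega(\varepsilon^3\sqrt n))$ of them (Theorem 5.2). It is also NP-hard for a problem whose nominal version is polynomially solvable for all linear objectives (Theorem 5.4). This problem is built for the purpose, so the result limits general methods and does not claim hardness for a classical problem.

Several tools are borrowed. We use symmetric matrix scaling [16, 22] and the classical intersection of a box with an ellipsoid [1]. Comparing uncertainty sets by domination on the orthant is also the basis of [11], which fits bounded sets to finite scenario lists. Dualizing a single budget goes back to [4], with extensions to knapsack constraints in [20] and to linearized axis-parallel ellipsoids in [14]. Hiding a good solution from an oracle is a standard method; Buchheim [6] gives oracle lower bounds for exact robust optimization. For NP-hardness, we hide the solution in a code that the nominal algorithm can decode. This step uses the codes of Parvaresh and Vardy [19] in the form of [13], and the link between extractors and soft decoding from [23].

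### 1.2 Structure of the Paper

Section 2 fixes the notation. Section 3 constructs the approximating sets, and Section 4 turns them into algorithms. Both lower bounds are proved in Section 5. Section 6 explains why an assumption on the correlations is needed, and Section 7 concludes. Two technical lemmas are proved in the Appendix.

## 2 Notation

We write $[n]=\{1,\dots,n\}$ and $t^+=\max(t,0)$. The support function of a compact convex set $\mathcal S\subset\mathbb R^n$ is $h_{\mathcal S}(x)=\max_{\xi\in\mathcal S}\xi^Tx$.

Let $\Sigma$ be a symmetric positive semidefinite matrix with positive diagonal. We set

$$\mathcal E=\{\Sigma^{1/2}u:\|u\|_2\le1\},\qquad f(x)=h_{\mathcal E}(x)=\sqrt{x^T\Sigma x},\qquad \sigma_i=\sqrt{\Sigma_{ii}}.$$

If $\Sigma$ is invertible, then $\mathcal E=\{\xi:\xi^T\Sigma^{-1}\xi\le1\}$. We call $\mathcal E$ *positively correlated* if $\Sigma_{ij}\ge0$ for all $i,j$. Zero entries are allowed. Except in Section 6, all ellipsoids are of this kind. A *bounded uncertainty set* is a polytope

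$$\mathcal U(a^0,a,\Gamma)=\Big\{\xi:\ |\xi_i-a^0_i|\le a_i\ \ \forall i\in[n],\ \ \sum_{i=1}^n\frac{|\xi_i-a_i^0|}{a_i}\le\Gamma\Big\}.$$

A set $\mathcal S$ *approximates $\mathcal E$ with ratio $\beta$* if

$$f(x)\le h_{\mathcal S}(x)\le\beta f(x)\qquad\forall x\in\mathbb R^n_+ .$$

If both sets are invariant under sign changes of the coordinates, this means $\mathcal E\subset\mathcal S\subset\beta\mathcal E$. Up to scaling, that is the ratio approximation of [8] with $r=1/\beta$.

Given a nonempty set $\mathcal X\subset\{0,1\}^n$ and nominal costs $\bar c\ge0$, the *robust problem* is

$$\mathrm{OPT}=\min_{x\in\mathcal X}F(x),\qquad F(x)=\max_{c\in\bar c+\mathcal E}c^Tx=\bar c^Tx+f(x).\tag{RP}$$

A *nominal problem* is $\min_{x\in\mathcal X}c^Tx$ for a given vector $c$. An instance has *level* $\rho\in(0,\infty]$ if $\bar c_i\ge\sigma_i/\rho$ for all $i$, where $1/\infty=0$. Every instance has level $\infty$. Level $1$ means that $\bar c+\mathcal E\subset\mathbb R^n_+$. With the same convention,

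$$\tau(n,\rho)=\frac{1/\rho+1}{1/\rho+n^{-1/4}}.$$

## 3 Ratio Approximation

All our sets are built from one vector $d$, which plays the role that the semi-axes have for an axis-parallel ellipsoid. It is obtained by scaling $\Sigma$ to a doubly stochastic matrix.

**Lemma 3.1.** *There is a vector $d\in\mathbb R^n$ with $d\ge\sigma$ such that*

$$f(x)^2\le\sum_{i=1}^n d_i^2x_i^2\qquad\forall x\in\mathbb R^n,\tag{1}$$

$$d^Tx\le\sqrt n\,f(x)\qquad\forall x\in\mathbb R^n_+,\tag{2}$$

$$\sum_{i=1}^n\sigma_i^2x_i^2\le f(x)^2\qquad\forall x\in\mathbb R^n_+.\tag{3}$$

*Proof.* Inequality (3) holds since the off-diagonal entries of $\Sigma$ are nonnegative. Consider the strictly convex function

$$\ell(w)=\tfrac12w^T\Sigma w-\sum_{i=1}^n\log w_i,\qquad w>0 .$$

By (3), it tends to infinity if $w$ approaches the boundary of the orthant or becomes unbounded. So it has a unique minimizer $w$, and $(\Sigma w)_i=1/w_i$ for all $i$. Set $d_i=1/w_i$.

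We have $2x_ix_j\le x_i^2w_j/w_i+x_j^2w_i/w_j$. Multiplying by $\Sigma_{ij}\ge0$ and summing gives

$$x^T\Sigma x\le\sum_{i=1}^n\frac{(\Sigma w)_i}{w_i}x_i^2=\sum_{i=1}^nd_i^2x_i^2 .$$

This is (1), and unit vectors show that $\sigma\le d$. Finally, $f(w)^2=\sum_iw_i(\Sigma w)_i=n$. The Cauchy-Schwarz inequality yields $d^Tx=w^T\Sigma x\le\sqrt n f(x)$. □

Lemma A.1 shows that $d$ can be approximated in polynomial time. We intersect the enclosing box of $\mathcal E$ with the axis-parallel ellipsoid given by (1):

$$\mathcal V=\Big\{\xi:\ |\xi_i|\le\sigma_i\ \ \forall i\in[n],\ \ \sum_{i=1}^n\frac{\xi_i^2}{d_i^2}\le1\Big\}.$$

Each of the two sets alone may have ratio $\sqrt n$. This happens for the box if $\Sigma=I$, and for the ellipsoid if $\Sigma=\mathbf 1\mathbf 1^T$. Their intersection is always much better.

**Theorem 3.2.** *For every positively correlated ellipsoid $\mathcal E$, the set $\mathcal V$ contains $\mathcal E$ and approximates it with ratio $n^{1/4}$.*

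*Proof.* The ellipsoid $\mathcal E$ lies in the box since $h_{\mathcal E}(\pm e_i)=\sigma_i$. It lies in the axis-parallel ellipsoid since (1) compares their support functions.

Let $\xi\in\mathcal V$ and $x\ge0$. From $|\xi_i|\le\sigma_i$ we get

$$\xi_ix_i\le(d_ix_i)^{1/2}\,(\sigma_ix_i)^{1/2}\,(|\xi_i|/d_i)^{1/2}.$$

Hölder's inequality with exponents $2,4,4$, followed by (2) and (3), gives

$$\xi^Tx\le(d^Tx)^{1/2}\Big(\sum_{i=1}^n\sigma_i^2x_i^2\Big)^{1/4}\Big(\sum_{i=1}^n\frac{\xi_i^2}{d_i^2}\Big)^{1/4}\le n^{1/4}f(x).\qquad\square$$

To obtain a polytope, we replace the square by some of its tangents. Let $0<\varepsilon\le1/2$, and let $J$ be the least integer with $(1+\varepsilon)^{-J}\le\varepsilon/\sqrt n$. Define

$$S=\{0\}\cup\{(1+\varepsilon)^{-j}:0\le j\le J\},\qquad\varphi_\varepsilon(t)=\max_{s\in S}\,(2st-s^2),$$

$$\mathcal P_\varepsilon=\Big\{\xi:\ |\xi_i|\le\sigma_i\ \ \forall i\in[n],\ \ \sum_{i=1}^n\varphi_\varepsilon(|\xi_i|/d_i)\le1\Big\}.$$

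Like a bounded uncertainty set, $\mathcal P_\varepsilon$ is a box with one budget constraint. The difference is that large deviations consume the budget at a higher rate.

**Corollary 3.3.** *The polytope $\mathcal P_\varepsilon$ approximates $\mathcal E$ with ratio $(1+\varepsilon)n^{1/4}$.*

*Proof.* We have $\varphi_\varepsilon(t)=t^2-\min_{s\in S}(t-s)^2$. Every $t\in[0,1]$ is within $\max(\varepsilon t,\varepsilon/\sqrt n)$ of a point of $S$. Hence,

$$(1-\varepsilon^2)t^2-\varepsilon^2/n\le\varphi_\varepsilon(t)\le t^2\qquad\forall t\in[0,1].$$

The upper bound gives $\mathcal V\subset\mathcal P_\varepsilon$. For $\xi\in\mathcal P_\varepsilon$, we have $|\xi_i|/d_i\le1$, and the lower bound gives

$$\sum_i\frac{\xi_i^2}{d_i^2}\le\frac{1+\varepsilon^2}{1-\varepsilon^2}\le(1+\varepsilon)^2.$$

So $\mathcal P_\varepsilon\subset(1+\varepsilon)\mathcal V$, and Theorem 3.2 applies. □

### 3.1 Bounded Uncertainty Sets

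A linear budget loses only a small constant factor. Shifting the center in direction $d$ accounts for the many small deviations that occur together, and the budget then only has to cover the large ones.

**Theorem 3.4.** *Every positively correlated ellipsoid is approximated by the set $\mathcal U(a^0,a,\Gamma)$ with*

$$\Gamma=\sqrt{4n/27},\qquad a^0=\sqrt{\Gamma/n}\;d,\qquad a=\sigma,$$

*with ratio $2\sqrt\Gamma=(64/27)^{1/4}n^{1/4}<1.241\,n^{1/4}$.*

*Proof.* Write $\mathcal U$ for this set and $\lambda=\sqrt{\Gamma/n}$. Note that $\Gamma=4/(27\lambda^2)$.

Let $\xi\in\mathcal E\subset\mathcal V$, and define $\eta_i=(\xi_i-\lambda d_i)^+\in[0,\sigma_i]$. If $\eta_i>0$, then $u=\lambda d_i/\xi_i$ lies in $(0,1)$. Since $u^2(1-u)\le4/27$,

$$\frac{\eta_i}{\sigma_i}\le\frac{\eta_i}{\xi_i}=1-u\le\frac4{27u^2}=\Gamma\,\frac{\xi_i^2}{d_i^2}.$$

Summing over $i$ shows that $a^0+\eta\in\mathcal U$. As $a^0+\eta\ge\xi$, we obtain $f(x)\le h_{\mathcal U}(x)$ for $x\ge0$.

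For the other inequality, let $x\ge0$. There is a vector $y\in[0,1]^n$ with $\sum_iy_i\le\Gamma$ and

$$h_{\mathcal U}(x)=\lambda d^Tx+\sum_iy_i\sigma_ix_i.$$

Since $\|y\|_2\le\sqrt\Gamma$, inequalities (2) and (3) give $h_{\mathcal U}(x)\le(\lambda\sqrt n+\sqrt\Gamma)f(x)=2\sqrt\Gamma f(x)$. □

The shift is essential. Without it, the exponent changes.

**Theorem 3.5.** *Let $\beta_n$ be the infimum of all $\beta$ such that every positively correlated ellipsoid in $\mathbb R^n$ is approximated with ratio $\beta$ by a set $\mathcal U(0,a,\Gamma)$. Then*

$$\beta_n=\big((27/4)^{1/6}+o(1)\big)\,n^{1/3}.$$

*The upper bound is achieved by $\Gamma=\lceil(2n^2)^{1/3}\rceil$ and $a_i=\max(\sigma_i,\sqrt n\,d_i/\Gamma)$.*

*Proof.* We use that $\Gamma+m^2/\Gamma^2$ is minimal at $\Gamma=(2m^2)^{1/3}$, where it equals $(27/4)^{1/3}m^{2/3}$.

Let $n\ge2$ and let $\mathcal U$ be the stated set. Every $\xi\in\mathcal V$ satisfies $|\xi_i|\le a_i$ and

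$$\sum_i\frac{|\xi_i|}{a_i}\le\frac{\Gamma}{\sqrt n}\sum_i\frac{|\xi_i|}{d_i}\le\Gamma.$$

Hence, $\mathcal E\subset\mathcal U$. Split $x\ge0$ as $x=x'+x''$, where $x'$ keeps the coordinates with $a_i=\sigma_i$ and $x''$ keeps the others. As in the previous proof, $h_{\mathcal U}(x')\le\sqrt\Gamma f(x')$. By (2), $h_{\mathcal U}(x'')\le a^Tx''\le(n/\Gamma)f(x'')$. Positive correlation implies $f(x')^2+f(x'')^2\le f(x)^2$. Therefore,

$$h_{\mathcal U}(x)\le\sqrt{\Gamma+n^2/\Gamma^2}\,f(x)\le\sqrt{(27/4)^{1/3}n^{2/3}+1}\;f(x).$$

For the lower bound, let $n$ be large, $k=\lceil2n^{2/3}\rceil$, and $m=n-k$. Consider the ellipsoid with

$$f(x)^2=\sum_{i\le k}x_i^2+\Big(\sum_{i>k}x_i\Big)^2.$$

Suppose that $\mathcal U=\mathcal U(0,a,\Gamma)$ has ratio $\beta$. We may assume $\Gamma\ge1$, because $\mathcal U(0,a,\Gamma)=\mathcal U(0,\Gamma a,1)$ for $\Gamma<1$.

The inequality $f\le h_{\mathcal U}$ at the unit vectors gives $a_i\ge1$. At the indicator vector of the last $m$ coordinates, it gives $a_j\ge m/\Gamma$ for some $j>k$. Let $s=\min(k,\lfloor\Gamma\rfloor-1)$ and

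$$x=e_1+\dots+e_s+(m/\Gamma)e_j.$$

Then $x\in\mathcal U$, so $h_{\mathcal U}(x)\ge\|x\|_2^2$. Since $f(x)=\|x\|_2$, we conclude

$$\beta^2\ge s+\frac{m^2}{\Gamma^2}\ge\min\big(k,\ (27/4)^{1/3}m^{2/3}-2\big)=\big((27/4)^{1/3}-o(1)\big)n^{2/3}.\qquad\square$$

## 4 Reduction to Nominal Problems

The sets of Section 3.1 are handled by the algorithm of Bertsimas and Sim [4]. The same dualization works for $\mathcal V$ and $\mathcal P_\varepsilon$.

**Lemma 4.1.** *Let $\varphi:\mathbb R_+\to\mathbb R_+$ be convex with $\varphi(0)=0$. Define*

$$\mathcal S=\Big\{\xi:|\xi_i|\le\sigma_i\ \forall i,\ \sum_i\varphi(|\xi_i|/d_i)\le1\Big\},\qquad\psi_i(\theta)=\max_{0\le t\le\sigma_i}\big(t-\theta\varphi(t/d_i)\big).$$

*Each $\psi_i$ is nonnegative and nonincreasing, and*

$$h_{\mathcal S}(x)=\min_{\theta\ge0}\big(\theta+\psi(\theta)^Tx\big)\qquad\forall x\in\{0,1\}^n.$$

*Proof.* The properties of $\psi_i$ follow from $\varphi(0)=0$ and $\varphi\ge0$. We dualize the budget constraint with a multiplier $\theta$. Strong duality holds, and the minimum is attained, because $\xi=0$ satisfies this constraint strictly. The Lagrangian separates over the coordinates. Coordinate $i$ contributes $\psi_i(\theta)$ if $x_i=1$, and $0$ otherwise. □

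**Corollary 4.2.** *The problem $\min_{x\in\mathcal X}\bar c^Tx+h_{\mathcal P_\varepsilon}(x)$ is solved exactly by $n(J+1)+1=O(n\varepsilon^{-1}\log(n/\varepsilon))$ nominal problems.*

*Proof.* For $\varphi=\varphi_\varepsilon$ we have

$$\psi_i(\theta)=\int_0^{\sigma_i}\big(1-\theta\varphi'(t/d_i)/d_i\big)^+dt.$$

This function is piecewise linear, with breakpoints among the values $d_i/(2s)$ for $s\in S\setminus\{0\}$. For every $x$, the minimum in Lemma 4.1 is thus attained at one of these $n(J+1)$ values or at $0$. It suffices to solve the nominal problem with costs $\bar c+\psi(\theta)$ for each of them. □

For an approximate solution of (RP), far fewer calls are needed, and the nominal algorithm need not be exact.

**Theorem 4.3.** *Let $0<\varepsilon\le1/2$, and suppose that an $\alpha$-approximation algorithm is available for the nominal problem with nonnegative costs. Then (RP) with a positively correlated ellipsoid and level $\rho$ can be approximated within*

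$$(1+\varepsilon)\,\alpha\,\tau(n,\rho)\le(1+\varepsilon)\,\alpha\,n^{1/4}.$$

*The algorithm is deterministic. It uses $O(\varepsilon^{-1}\log(\alpha n/\varepsilon))$ nominal calls and polynomial additional time.*

*Proof.* Let $G(x)=\bar c^Tx+h_{\mathcal V}(x)$. We first show that

$$F(x)\le G(x)\le\tau(n,\rho)F(x)\qquad\forall x\ge0.\tag{4}$$

The first inequality holds as $\mathcal E\subset\mathcal V$. For the second, let $x\ne0$ and $h=h_{\mathcal V}(x)$. We have $h\le\sigma^Tx$, so $\bar c^Tx\ge h/\rho$. Theorem 3.2 gives $f(x)\ge n^{-1/4}h$. Hence,

$$\frac{G(x)}{F(x)}\le\frac{\bar c^Tx+h}{\bar c^Tx+n^{-1/4}h}\le\frac{h/\rho+h}{h/\rho+n^{-1/4}h}=\tau(n,\rho).$$

Let $x^*$ minimize $G$ over $\mathcal X$, and write $G^*=G(x^*)$. By (2) and $\sigma\le d$, we have $G(x)\le(\bar c+\sigma)^Tx\le\sqrt n\,G(x)$. A first nominal call with costs $\bar c+\sigma$ therefore returns a solution of some cost $B$ with

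$$G^*\le B\le\alpha\sqrt n\,G^*.$$

If $B=0$, this solution is optimal. Otherwise, apply Lemma 4.1 with $\varphi(t)=t^2$, for which

$$\psi_i(\theta)=\begin{cases}\sigma_i-\theta\sigma_i^2/d_i^2,&\theta\le d_i^2/(2\sigma_i),\\ d_i^2/(4\theta),&\text{else.}\end{cases}$$

Consider the grid $\theta=B(1+\varepsilon)^{-j}$, $j=0,1,\dots$, ending with the first value that is at most $\varepsilon B/(\alpha\sqrt n)$. For each grid value, compute a solution $x^\theta$ for the costs $\bar c+\psi(\theta)$. Return the best of these solutions.

Let $\theta^*$ attain the minimum in Lemma 4.1 for $x^*$. Then $\theta^*\le G^*\le B$. The smallest grid value $\theta\ge\theta^*$ is either at most $(1+\varepsilon)\theta^*$, or it is the last one and hence at most $\varepsilon G^*$. In both cases, $\theta\le\theta^*+\varepsilon G^*$. Since $\psi$ is nonincreasing,

$$G(x^\theta)\le\theta+(\bar c+\psi(\theta))^Tx^\theta\le\theta^*+\varepsilon G^*+\alpha(\bar c+\psi(\theta^*))^Tx^*\le(1+\varepsilon)\alpha G^*.$$

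Together with (4), this proves the ratio.

To compute with rational numbers, we use the upper approximations of $d$ and $\sigma$ from Lemma A.1. They replace $\mathcal V$ by a set between $\mathcal V$ and $(1+\varepsilon)\mathcal V$. This changes (4) and the bound on $B$ by at most a factor $1+\varepsilon$, which is absorbed by reducing $\varepsilon$ by a constant factor. □

## 5 Lower Bounds

Both lower bounds use the same ellipsoid. Let $n=q^2$ and index the coordinates by pairs $(j,i)\in[q]\times[q]$. The pairs with the same $j$ form *block* $j$. Costs are perfectly correlated within a block and uncorrelated across blocks:

$$f(x)^2=\sum_{j=1}^q\Big(\sum_{i=1}^qx_{ji}\Big)^2,\qquad\bar c=\frac1\rho\,\mathbf 1.$$

This instance has level $\rho$. We consider two kinds of solutions.

For a function $g:[q]\to[q]$, let $x^g$ be the indicator vector of $\{(j,g(j)):j\in[q]\}$. This solution takes one element of each block, so $F(x^g)=q/\rho+\sqrt q$.

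For an integer $1\le r<q$, write $r=(1-\delta)q$. Let $\mathcal Y$ be the set of all binary vectors with at least $r$ ones in some block. Then

$$F(y)\ge r(1+1/\rho)=(1-\delta)\,\tau(n,\rho)\,F(x^g)\qquad\forall y\in\mathcal Y.\tag{5}$$

The next lemma shows that a linear objective can prefer $x^g$ to all of $\mathcal Y$ only if $g$ fails a certain statistical test.

**Lemma 5.1.** *Given $c\in\mathbb R^n$, one can compute a minimizer of $c^Ty$ over $\mathcal Y$ and a vector $t\in[0,1]^n$ with the following properties. For rational $c$, this takes polynomial time.*

*(a) In every block, the mean of the entries of $t$ is at least $\delta$.*

*(b) If $c^Tx^g<\min_{y\in\mathcal Y}c^Ty$, then $\sum_{j=1}^qt_{j,g(j)}<(1-\delta)\delta q$.*

*Proof.* Write $c=c^+-c^-$ with the positive and negative parts of $c$. Let $B_j$ be the sum of the $r$ smallest entries of $c^+$ in block $j$, and let $B=\min_jB_j$. A minimizer over $\mathcal Y$ takes these $r$ elements in a block with $B_j=B$, together with all elements of negative cost. Its value is $B-\mathbf 1^Tc^-$.

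Since $c^Tx^g\ge(c^+)^Tx^g-\mathbf 1^Tc^-$, the hypothesis of (b) implies $(c^+)^Tx^g<B$. If $B=0$, this never happens, and we take $t=\mathbf 1$. Otherwise, set

$$t_{ji}=\min\big(1,\ \delta r\,c^+_{ji}/B\big).$$

The hypothesis of (b) now gives $\sum_jt_{j,g(j)}<\delta r=(1-\delta)\delta q$.

For (a), fix a block. If at least $\delta q$ of its entries equal $1$, we are done. If not, more than $r$ entries are below $1$, so the $r$ smallest entries are not truncated. Their sum is $\delta rB_j/B\ge\delta r$. Their mean is thus at least $\delta$, and the mean of the block is no smaller. □

### 5.1 Number of Nominal Problems

An *oracle algorithm* knows $\bar c$ and $\Sigma$, but it accesses $\mathcal X$ only through an oracle that returns a minimizer of $c^Tx$ over $\mathcal X$ for any $c\in\mathbb R^n$. It may be adaptive and randomized. Its other computations are not restricted.

**Theorem 5.2.** *Let $\varepsilon\in(0,1)$, $\rho\in(0,\infty]$, and $n=q^2$ with $q\ge2/\varepsilon$. For every oracle algorithm with at most $T$ calls, there is a positively correlated instance of level $\rho$ on which it achieves the ratio $(1-\varepsilon)\tau(n,\rho)$ with probability at most*

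$$(T+1)\exp(-\varepsilon^3\sqrt n/16).$$

*Proof.* Choose $r=\lfloor(1-\varepsilon)q\rfloor+1$, so that $\varepsilon/2\le\delta<\varepsilon$. Let $g$ be uniformly random and $\mathcal X=\mathcal Y\cup\{x^g\}$. By (5), the algorithm succeeds only if it returns $x^g$. The oracle answers with the minimizer over $\mathcal Y$ from Lemma 5.1, unless $x^g$ is strictly better.

Fix a vector $c$, and let $t$ be as in Lemma 5.1. The variables $t_{j,g(j)}$ are independent and lie in $[0,1]$. Their sum has expectation $\mu\ge\delta q$. By the Chernoff bound, $x^g$ is strictly better with probability at most

$$\exp(-\delta^2\mu/2)\le\exp(-\varepsilon^3q/16)=:p.$$

Now fix the random choices of the algorithm, and run it on the feasible set $\mathcal Y$. This determines at most $T$ queries and one output, none of which depends on $g$. With probability at least $1-Tp$, the run on $\mathcal X$ is identical. The fixed output equals $x^g$ with probability at most $q^{-q}\le p$. So the success probability is at most $(T+1)p$. Averaging over the random choices shows that this bound holds for at least one $g$. □

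Call a family of uncertainty sets *$T$-tractable* if, for each of its members $\mathcal S\subset\mathbb R^n$, an oracle algorithm solves $\min_{x\in\mathcal X}h_{\mathcal S}(x)$ for all nonempty $\mathcal X\subset\{0,1\}^n$ with at most $T(n)$ calls.

**Corollary 5.3.** *Let $n=q^2$ with $q\ge2/\varepsilon$. If a $T$-tractable family approximates every positively correlated ellipsoid in $\mathbb R^n$ with ratio $(1-\varepsilon)n^{1/4}$, then $T(n)\ge\exp(\varepsilon^3\sqrt n/16)-1$.*

*Proof.* Minimizing $h_{\mathcal S}$ for an approximating set $\mathcal S$ solves (RP) with $\bar c=0$ within the same ratio. Apply Theorem 5.2 with $\rho=\infty$. □

Adding coordinates that are zero in all solutions extends these bounds to other $n$, at the cost of a factor $1-o(1)$ in the ratio.

### 5.2 NP-Hardness

An algorithm that sees a description of $\mathcal X$ is not bound by Theorem 5.2. We show that the threshold nevertheless stays the same.

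The idea is to let $g$ encode a satisfying assignment of a formula. The difficulty is that the nominal problem has to remain easy, although $x^g$ is the unique optimum for some cost vectors. Lemma 5.1 resolves this. Such a cost vector carries enough information about $g$ to decode it.

**Theorem 5.4.** *There is a 0-1 problem with the following properties.*

*(a) Its nominal version is solvable in polynomial time for all rational cost vectors.*

*(b) For every fixed $\varepsilon\in(0,1)$ and every fixed $\rho\in\mathbb Q_{>0}\cup\{\infty\}$, it is NP-hard to approximate (RP) within $(1-\varepsilon)\tau(n,\rho)$ for positively correlated instances of level $\rho$.*

*Proof.* An instance is given by a CNF formula $\Phi$ with $N$ variables, where $N\ge2$ is a power of two. Let $q=(2N)^{38}$, $n=q^2$, and $\delta=1/N$. Then $r=(1-\delta)q$ is an integer. Lemma A.2 assigns a function $g_\omega:[q]\to[q]$ to every $\omega\in\{0,1\}^N$. The feasible set is

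$$\mathcal X_\Phi=\mathcal Y\cup\{x^{g_\omega}:\omega\text{ satisfies }\Phi\}.$$

(a) Given $c$, compute the minimizer over $\mathcal Y$ and the vector $t$ of Lemma 5.1. Let $\bar t\ge\delta$ be the mean of all entries of $t$. Every $\omega$ for which $x^{g_\omega}$ is better than all of $\mathcal Y$ satisfies

$$\frac1q\sum_{j=1}^qt_{j,g_\omega(j)}<\delta-\delta^2\le\bar t-\frac1{N^2}.$$

By Lemma A.2, all such $\omega$ are contained in a list that can be computed in polynomial time. We discard the assignments that do not satisfy $\Phi$. The best of the remaining vectors $x^{g_\omega}$ and the minimizer over $\mathcal Y$ is optimal.

(b) Given a formula, add unused variables until $N$ is a power of two with $N>1/\varepsilon$. Use the ellipsoid and the nominal costs from the beginning of this section. If $\Phi$ is unsatisfiable, every feasible solution lies in $\mathcal Y$. If $\Phi$ is satisfiable, then (5) and $\delta<\varepsilon$ show that no solution in $\mathcal Y$ is within $(1-\varepsilon)\tau(n,\rho)$ of the optimum. An algorithm with this ratio therefore decides satisfiability. □

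For $\rho=1$, the ellipsoid contains only nonnegative cost vectors, and solving the nominal problem at its center is a 2-approximation. Since $\tau(n,1)\to2$, no smaller constant is possible in general unless P = NP.

The matrices in our lower bounds are singular, but this is immaterial. They have unit diagonal. By (3), replacing $\Sigma$ with $(1-\gamma)\Sigma+\gamma I$ changes $f$ on the orthant by a factor between $\sqrt{1-\gamma}$ and $1$.

## 6 General Ellipsoids

A standard reduction shows that the sign condition cannot simply be dropped. Let $s_1,\dots,s_m$ be an instance of PARTITION. Set

$$v=(s_1,-s_1,\dots,s_m,-s_m)^T,\qquad\Sigma=vv^T+\gamma I,\qquad\bar c=0,$$

and let $\mathcal X=\{x\in\{0,1\}^{2m}:x_{2i-1}+x_{2i}=1\ \forall i\in[m]\}$. The nominal problem is trivial. The robust optimum is $\sqrt{\gamma m}$ if a partition exists, and at least $1$ otherwise.

As $\gamma$ may be exponentially small, no polynomial ratio can be achieved in polynomial time unless P = NP. The rotated sets of [8] approximate every nondegenerate ellipsoid with ratio $O(n^{1/4})$, so their robust counterparts inherit this difficulty. For positively correlated ellipsoids and nonnegative solutions, Theorem 3.4 gives a ratio of the same order and avoids it.

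## 7 Conclusions

For positively correlated ellipsoids, the price of relying on a nominal algorithm is a factor of $n^{1/4}$, or $\tau(n,\rho)$ at level $\rho$. A polytope with one convex budget attains it up to $1+\varepsilon$. Neither subexponentially many nominal calls, meaning $2^{o(\sqrt n)}$, nor a polynomial algorithm can improve the leading constant in general, the latter unless P = NP. The ordinary bounded uncertainty set is almost optimal, and it should be shifted rather than rotated.

Three questions remain. The best constant for shifted bounded uncertainty sets lies between $1$ and $1.241$, and we do not know its value. It is open whether a classical problem, such as minimum cut or assignment, is as hard as the problem of Theorem 5.4. Finally, our guarantees concern the worst case, and we have not tested the sets on data.

## A Appendix

**Lemma A.1.** *For rational $\Sigma$ and $\varepsilon\in(0,1)$, one can compute in polynomial time rational vectors $\hat d$ and $\hat\sigma$ with $d\le\hat d\le(1+\varepsilon)d$ and $\sigma\le\hat\sigma\le(1+\varepsilon)\sigma$.*

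*Proof.* The claim for $\sigma$ is clear. Rescaling the coordinates by powers of two rescales $d$ and $\sigma$ in the same way, so we may assume $1\le\sigma_i\le2$. Then all entries of $\Sigma$ are at most $4$. The minimizer $w$ in Lemma 3.1 satisfies $w_i=1/d_i\le1$, and hence $w_i=1/(\Sigma w)_i\ge1/(4n)$.

On the box $[1/(4n),1]^n$, the gradient of $\ell$ is polynomially bounded, and its Hessian satisfies $\Sigma+\operatorname{diag}(w_i^{-2})\succeq I$. The ellipsoid method [17] finds a point $\hat w$ in this box with $\ell(\hat w)\le\ell(w)+\gamma$ in time polynomial in the input size and $\log(1/\gamma)$. Strong convexity gives $\|\hat w-w\|_2\le\sqrt{2\gamma}$. For $\gamma=(\varepsilon/(64n))^2$, every coordinate has relative error at most $\varepsilon/8$. The vector with entries $\hat d_i=(1+\varepsilon/8)/\hat w_i$ has the required property. □

The last lemma combines the decoding argument of [13, 19] with pairwise independent sampling [9]. We need these particular parameters, so we give a full proof. We use two standard facts about finite fields of characteristic two. An irreducible polynomial of a given degree can be constructed in deterministic polynomial time [21], and so can the list of roots of a univariate polynomial [5]. In both cases, the time is polynomial in the degree and in the logarithm of the field size.

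**Lemma A.2.** *Let $N\ge2$ be a power of two and $q=(2N)^{38}$. There are functions $g_\omega:[q]\to[q]$, $\omega\in\{0,1\}^N$, computable from $\omega$ in polynomial time, with the following property. Given a rational $t\in[0,1]^{q\times q}$ with mean entry $\bar t$, one can list in deterministic polynomial time all $\omega$ with*

$$\frac1q\sum_{j=1}^qt_{j,g_\omega(j)}\le\bar t-\frac1{N^2}.\tag{6}$$

*Proof.* Set $Q=(2N)^{19}$ and $m=(2N)^{16}$, so that $q=Q^2$. Let $\mathbb F\subset\mathbb K$ be the fields with $Q$ and $Q^2$ elements. We index the blocks by pairs $(y,u)\in\mathbb F^2$, and the positions within a block by $\mathbb K$. Using a basis of $\mathbb K$ over $\mathbb F$, we identify $z\in\mathbb F^4$ with a pair $(z',z'')\in\mathbb K^2$.

*Encoding.* Fix an irreducible polynomial $R\in\mathbb F[Y]$ of degree $N$. For $\omega\in\{0,1\}^N$, define

$$p_0(Y)=\sum_{i=1}^N\omega_iY^{i-1},\qquad p_k=p_0^{\,m^k}\bmod R\quad(k=1,2,3).$$

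Let $z_\omega(y)=(p_0(y),\dots,p_3(y))\in\mathbb F^4$, and set

$$g_\omega(y,u)=z_\omega(y)'+u\,z_\omega(y)''.$$

*Exceptional pairs.* For $y\in\mathbb F$ and $z\in\mathbb F^4$, let

$$A(y,z)=\frac1Q\sum_{u\in\mathbb F}t_{(y,u),\,z'+uz''}.$$

Let $\mu_y$ be the mean of $t$ over all blocks with first index $y$. If $z$ is uniformly random, the $Q$ points $z'+uz''$ are uniform in $\mathbb K$ and pairwise independent. Hence, $A(y,z)$ has expectation $\mu_y$ and variance at most $1/(4Q)$. Define

$$\mathcal B=\Big\{(y,z)\in\mathbb F^5:\ \mu_y-A(y,z)\ge\frac1{2N^2}\Big\}.$$

This set can be computed by enumeration. By Chebyshev's inequality, for each $y$ at most a fraction $N^4/Q$ of all $z$ gives a pair in $\mathcal B$. Therefore,

$$|\mathcal B|\le N^4Q^4<(2N)^{80}=m^5.$$

Suppose that $\omega$ satisfies (6). Then the average of $\mu_y-A(y,z_\omega(y))$ over $y\in\mathbb F$ is at least $1/N^2$. Each term is at most $1$, and it is less than $1/(2N^2)$ if $(y,z_\omega(y))\notin\mathcal B$. It follows that

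$$(y,z_\omega(y))\in\mathcal B\quad\text{for at least }\frac Q{2N^2}=4Nm\text{ values of }y.\tag{7}$$

*Decoding.* Since $|\mathcal B|<m^5$, linear algebra yields a nonzero polynomial $\Lambda(Y,Z_0,\dots,Z_3)$ over $\mathbb F$ that vanishes on $\mathcal B$ and has degree less than $m$ in each variable. The polynomial $R(Y)$ has no root in $\mathbb F$. We may thus divide by a power of $R$ and assume that $R$ does not divide $\Lambda$.

If $\omega$ satisfies (6), the univariate polynomial $\Lambda(Y,p_0(Y),\dots,p_3(Y))$ has at least $4Nm$ roots by (7). Its degree is at most $(m-1)(4N-3)<4Nm$, so it is zero. Reducing modulo $R$ shows that $p_0$, as an element of the field $\mathbb L=\mathbb F[Y]/(R)$, is a root of

$$\Lambda^*(Z)=\Lambda(Y,Z,Z^m,Z^{m^2},Z^{m^3})\in\mathbb L[Z].$$

Distinct monomials in $Z_0,\dots,Z_3$ with all exponents below $m$ become distinct powers of $Z$. As $R$ does not divide $\Lambda$, the polynomial $\Lambda^*$ is nonzero. Its degree is less than $m^4$, so we can compute all its roots in polynomial time.

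Since $\deg p_0<N$, each root corresponds to at most one $\omega$. Testing (6) for these candidates gives the list. □
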